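# Sharp Certificates of Fairness Transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

How unfair can a given predictor become when the distribution of each of $n$ groups shifts within a known budget? Chen, Raab, Wang and Liu (2022) bound the resulting disparity by a supremum $v$, and their explicit estimates of $v$ can be too large by order $n^2$. We prove a two-sided bound that holds for arbitrary group-wise shifts. It determines $v$ within a factor $1-1/n$ for every disparity of negative type, and within an additive $O(d^2\log n)$ for disparities that compare $d$ rates. Both estimates are sharp for our bound. We then show that no efficient method does much better. With one rate, $v$ is exactly the value of an assignment problem. For equalized odds, every constant additive error is NP-hard. For demographic parity with a fixed number of classes, at least six, the best error attainable in polynomial time is $\Theta(\log n)$ unless P = NP. Finally, we work out the cases of covariate shift, label shift, and their compositions.

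## 1 Introduction

A fairness audit describes the *source* distribution on which it was carried out. The people affected by the audited policy come from a *target* distribution, which may be different. Chen et al. [1] account for this difference by giving each group a budget of distribution shift and letting an adversary spend it. Their primary result [1, Eq. (9)] bounds the target disparity by the adversary's optimal value $v$.

To use that result, one must evaluate $v$. The Lipschitz and subadditivity theorems of [1] presuppose information about the gradient of $v$. The explicit bounds for demographic parity treat every pair of groups as if it could be pulled apart independently of the other pairs. These bounds are one-sided, so a large value does not show that any harmful shift exists.

In this paper we bound $v$ from both sides and determine how accurately it can be computed. The table summarizes the consequences for $n$ groups, where $v$ itself can be of order $n^2$. Here $\ln_+=\max(\ln,0)$, the tolerance $\varepsilon>0$ is arbitrary, $\kappa>0$ is an absolute constant, and ETH is the exponential time hypothesis.

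| Fairness definition | Additive error attained in polynomial time | Additive error ruled out |
|---|---|---|
| Binary demographic parity; equal opportunity | $\varepsilon$ (exact formula) | |
| Equalized odds | $4(1+\ln_+\frac n4)+\varepsilon$ | every constant (P ≠ NP); $o(\frac{\log n}{\log\log n})$ (ETH) |
| Demographic parity, fixed number $d\ge6$ of classes | $d^2(1+\ln_+\frac n{2d})+\varepsilon$ | $\kappa\ln n$ (P ≠ NP) |

### 1.1 Related Work

**Fairness subject to distribution shift.** Kang et al. [2] certify a model's loss on distributions with equal base rates inside a Hellinger ball. Ehyaei et al. [3] compute worst-case fairness gaps over Wasserstein balls, one constraint at a time. Asiaee and Aryan [4] give the drift of demographic parity under group-wise label shift in closed form. Taturyan et al. [5] identify fairness gaps with stability constants. These results do not evaluate the worst case of a sum of gaps that must all be realized by one target. Adding up the separate worst cases, even exact ones, can lose order $n^2$ (Section 6).

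**Max-sum diversification.** Evaluating $v$ means choosing one point from each of $n$ sets so as to maximize the sum of pairwise distances. The best guarantee we know for this problem is due to Cevallos, Eisenbrand and Zenklusen [6, 7]. For distances of negative type, their local search converges to within a factor $1-4/n$ of the optimum, under any matroid constraint. In our setting this permits an additive error of order $n$. Our bound is the dual of their concave relaxation [6]. What is new is its sharp analysis for one point per set, together with the hardness results. Appendix B credits the techniques we borrow.

### 1.2 Our Contributions

Our main result is the two-sided bound of Theorem 3.2. It improves the factor $1-4/n$ to $1-1/n$ and, for a fixed number of rates, the additive error $O(n)$ to $O(\log n)$. Theorem 3.3 shows that the analysis is sharp. Theorem 3.6 shows that the logarithm is in general unavoidable for every efficient method.

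We also give an exact formula for $v$ (Theorem 3.4). In Sections 4 and 5 we use it to sharpen the worked examples of [1] and to treat two matters left there for future work: the positivity constraint for equal opportunity, and compound shifts.

## 2 Formulation

*Notation is collected in Appendix A, and proofs are in Appendix C.*

### 2.1 Algorithmic Prediction

We work in the setting of [1]. An example has a feature $X$, a label $Y$ and a group $G\in\{1,\dots,n\}$, with $n\ge2$. A fixed, possibly stochastic policy $\pi$ draws a prediction $\hat Y$ from $\pi(\cdot\mid X,G)$. We write $\mathcal S_g$ and $\mathcal T_g$ for the source and target laws of $(X,Y)$ in group $g$. The *outcome distribution* $o_g(\mathcal T)$ is the law of $(X,Y,\hat Y)$ in that group.

### 2.2 Statistical Group-Fairness

**Definition 2.1.** Given a symmetric function $\Psi\ge0$ on pairs of outcome distributions, the *disparity* is
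$$\Delta(\pi,\mathcal T)=\sum_{g<h}\Psi\big(o_g(\mathcal T),o_h(\mathcal T)\big).$$
We say that $\Psi$ has *negative type* if $\Psi(p,q)=\|\Phi(p)-\Phi(q)\|^2$ for a bounded map $\Phi$ into a real Hilbert space $\mathcal H$. We say that $\Psi$ *compares $d$ rates* if $\Psi(p,q)=\|z(p)-z(q)\|_1$ for a map $z$ into $[0,1]^d$.

A comparison of rates has negative type, through the map
$$\Phi(z)=\big(\mathbf 1_{[0,z_1]},\dots,\mathbf 1_{[0,z_d]}\big)\in L^2[0,1]^d.\tag{1}$$

**Examples.** Binary *demographic parity* (DP) compares the acceptance rate $\beta_g=\Pr(\hat Y=1\mid G=g)$. *Equal opportunity* (EOp) compares the true positive rate $\beta_g^+$. *Equalized odds* (EO) compares $\beta_g^+$ and the false positive rate $\beta_g^-$. Multi-class DP compares one prediction rate per class. Total variation, squared Hellinger distance, and the 1-Wasserstein distance between bounded real predictions also have negative type.

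### 2.3 Vector-Bounded Distribution Shift

**Definition 2.2.** Given divergences $D_g$ and budgets $B_g\ge0$, a target is *admissible* if its disparity is defined and $D_g(\mathcal T_g\,\|\,\mathcal S_g)\le B_g$ for every $g$. The *reachable set* $K_g$ consists of the outcome distributions of group $g$ under admissible targets, and
$$v=\sup_{\mathcal T\text{ admissible}}\Delta(\pi,\mathcal T).$$

When $\Psi$ compares rates, we identify $K_g$ with its image in $[0,1]^d$. Further restrictions may be imposed on each group separately. Theorems 3.2 and 3.4 hold for arbitrary nonempty sets $K_g$.

**Restricted distribution shift.** Under *covariate shift*, $\mathcal T_g$ has a density $\omega_g(X)$ with respect to $\mathcal S_g$. As in [1], we then use the $\chi^2$-divergence $D_g=\operatorname{Var}_{\mathcal S_g}[\omega_g]$. Under *label shift*, the density depends only on $Y$, and $D_g$ is the total variation distance between the label distributions. For binary labels this is the absolute change in the qualification rate $Q_g=\Pr(Y=1\mid G=g)$.

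## 3 General Bounds

### 3.1 A Two-Sided Bound

We separate the groups by measuring each against a common center.

**Definition 3.1.** For $\Psi$ of negative type, let
$$U=\inf_{c\in\mathcal H}\ n\sum_{g}\ \sup_{p\in K_g}\|\Phi(p)-c\|^2 .$$

**Theorem 3.2 (Two-Sided Bound).** *For every policy, source distribution, choice of divergences and budgets:*

(a) *If $\Psi$ has negative type, then $\left(1-\frac1n\right)U\le v\le U$.*

(b) *If $\Psi$ compares $d$ rates, then*
$$U-dW\Big(1+\ln_+\frac n{2d}\Big)\le v\le U,$$
*where $W\le d$ is the sum of the side lengths of the smallest axis-parallel box containing every $K_g$.*

Each center $c$ thus gives a valid certificate, obtained from $n$ single-group problems. The best center gives a certificate that some admissible target nearly attains. No convexity or smoothness is assumed.

**Theorem 3.3 (Sharpness).** (a) *For each $n$, the factor $1-1/n$ cannot be increased.*

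(b) *There is an absolute $\kappa>0$ such that, for every power of two $d\ge2$, there are instances with $d$ rates, arbitrarily large $n$, and $U-v\ge\kappa d^2\ln n$. For $d=2$ they can be taken to be instances of EO under covariate shift.*

### 3.2 Rank Structure

When $\Psi$ compares rates, the groups interact only through their order in each rate. Put $w_k=2k-n-1$ and $\psi_g(w)=\sup_{z\in K_g}\langle w,z\rangle$.

**Theorem 3.4.** *If $\Psi$ compares $d$ rates, then*
$$v=\max_{\sigma_1,\dots,\sigma_d}\ \sum_g\psi_g\big(w_{\sigma_1(g)},\dots,w_{\sigma_d(g)}\big),$$
*where the $\sigma_j$ are permutations of $\{1,\dots,n\}$. For $d=1$, let $l_g=\inf K_g$ and $u_g=\sup K_g$. Then $v$ is the value of the assignment problem with weights $\max(w_kl_g,w_ku_g)$, and can be computed from these endpoints in $O(n^3)$ operations.*

**Corollary 3.5.** *Let $d=1$, and suppose the rate of group $g$ can move by at most $r_g$. Sort these radii as $r_{(1)}\ge\dots\ge r_{(n)}$. Then*
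$$v\le\Delta(\pi,\mathcal S)+\sum_{k=1}^n\big(n+1-2\lceil k/2\rceil\big)\,r_{(k)}.\tag{2}$$
*Equality holds if $\Delta(\pi,\mathcal S)=0$ and each rate can move by $r_g$ in both directions.*

The coefficients in (2) are $n-1,n-1,n-3,n-3,\dots$. The Lipschitz argument of [1, Theorem 5.2] gives every group the coefficient $n-1$.

### 3.3 Computational Limits

A *finite instance* has finitely many features and labels, and rational source probabilities, policy probabilities and budgets. Its disparity is DP, EOp or EO, and its shift is a covariate or label shift. For EOp and EO we require that every target within budget give both labels positive probability in each group.

**Theorem 3.6.** (a) *Fix $d$. Given a finite instance with $d$ rates and $\varepsilon>0$, one can compute $\hat v$ with $v\le\hat v\le U+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. For $d=1$ one can ensure $\hat v\le v+\varepsilon$.*

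(b) *There is an absolute $\kappa>0$ such that, for DP with six or more classes, estimating $v$ within $\kappa\ln n$ is NP-hard. This holds under either covariate shift or label shift.*

(c) *For EO under covariate shift, estimating $v$ within any fixed constant is NP-hard. Under ETH, no polynomial-time algorithm has error $o(\log n/\log\log n)$.*

*Parts (b) and (c) hold with a single binary feature.*

In these hard instances each group has only one degree of freedom in its rates. The difficulty comes entirely from the interaction between groups.

## 4 Covariate Shift

In this section, expectations are taken under $\mathcal S_g$. For a bounded function $Z$ of $X$, the largest mean over admissible targets is
$$\mathcal R_g(Z):=\sup_{\substack{\omega\ge0,\ \mathbb E\omega=1\\ \operatorname{Var}\omega\le B_g}}\mathbb E[\omega Z]=\inf_{\tau\in\mathbb R}\Big\{\tau+\sqrt{(1+B_g)\,\mathbb E(Z-\tau)_+^2}\Big\}.$$
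The second equality is the known duality formula for $\chi^2$ balls [8, Lemma 1]. For binary classification, write $t_g(x)=\pi(1\mid x,g)$ and $\eta_g(x)=\Pr(Y=1\mid X=x,G=g)$.

### 4.1 Demographic Parity

**Theorem 4.1.** *For multi-class DP, $v$ is given by Theorem 3.4 with $\psi_g(w)=\mathcal R_g\big(\sum_yw_y\pi(y\mid X,g)\big)$. For binary DP, it is given by $l_g=-\mathcal R_g(-t_g)$ and $u_g=\mathcal R_g(t_g)$, and (2) holds with*
$$r_g=\sqrt{B_g\operatorname{Var}[t_g]}.$$
*Equality holds in (2) if $\Delta(\pi,\mathcal S)=0$ and $B_g\|t_g-\mathbb Et_g\|_\infty^2\le\operatorname{Var}[t_g]$ for all $g$.*

Since $\operatorname{Var}[t_g]\le\beta_g(1-\beta_g)$, the case $n=2$ implies [1, Theorem 4.1].

### 4.2 Equal Opportunity and Equalized Odds

Theorem 4.3 of [1] assumes bounds on the true positive rates. The geometric estimates offered for them there do not use the constraint $\omega\ge0$. The exact values are as follows.

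**Theorem 4.2.** *For EOp, $v$ is given by Theorem 3.4 with*
$$u_g=\min\{a:\mathcal R_g(\eta_g(t_g-a))\le0\},\qquad l_g=\max\{a:\mathcal R_g(\eta_g(a-t_g))\le0\}.$$

If $\eta_g$ is unknown, one can work from the source *confusion matrix*, meaning the law of $(Y,\hat Y)$ in the group.

**Theorem 4.3.** *Fix a group with budget $B$ and source values $Q,\beta^+,\beta^-\in(0,1)$. The changes $\delta^\pm$ of $\beta^\pm$ under an admissible covariate shift satisfy*
$$\frac{Q\,(\delta^+)^2}{\beta^+(1-\beta^+)+(\delta^+)^2}+\frac{(1-Q)\,(\delta^-)^2}{\beta^-(1-\beta^-)+(\delta^-)^2}\le\frac B{1+B}.\tag{3}$$
*If $Y$ and $\hat Y$ are functions of $X$, every pair of rates in $[0,1]^2$ satisfying (3) is reachable.*

The two error rates share one budget, and the rate conditioned on the rarer label has the smaller weight. For EOp, if $(1-Q_g)B_g<Q_g$ for all $g$, then (2) holds with
$$r_g^2=\frac{\beta_g^+(1-\beta_g^+)B_g}{Q_g-(1-Q_g)B_g}.$$

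## 5 Label Shift

Label shift preserves $\beta_g^\pm$ [1], so we consider DP. We take binary labels with $0<Q_g<1$.

**Theorem 5.1.** *For DP under label shift, $v$ is given by Theorem 3.4 with*
$$\{l_g,u_g\}=\Big\{\beta_g^-+(\beta_g^+-\beta_g^-)q:\ q\in\{\max(0,Q_g-B_g),\ \min(1,Q_g+B_g)\}\Big\}.$$
*In particular, (2) holds with $r_g=B_g|\beta_g^+-\beta_g^-|$.*

Compound shifts [9] are left open in [1] because the intermediate distributions are unknown. It is enough to follow confusion matrices. A *covariate step* with budget $B$ replaces a confusion matrix by any matrix at $\chi^2$-divergence at most $B$ from it. A *label step* reweights it by a function of $Y$, changing $Q$ by at most $B$.

**Proposition 5.2.** *Suppose a group undergoes a prescribed sequence of covariate and label shifts, each budget being measured from the preceding distribution. Its final confusion matrix is obtained from the source matrix by the corresponding sequence of steps. If $Y$ and $\hat Y$ are functions of $X$, every matrix so obtained occurs.*

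Applying Theorem 3.4 to the resulting rates bounds DP, EOp and EO under compound shift. Every confusion matrix arises from a source with $X=(Y,\hat Y)$. Hence no smaller bound can be based on the source confusion matrices and the budgets alone.

## 6 Comparisons on Synthetic Distribution Shifts

Consider binary DP under covariate shift. In every group, let $t_g$ equal $0.4$ or $0.6$ with equal probability, and let $B_g=1/4$. The equality case of Theorem 4.1 applies, with $r_g=1/20$.

| Bound | General $n$ | $n=2$ | $n=10$ |
|---|---|---|---|
| [1, Theorem 4.1], summed over pairs | $n(n-1)/4$ | 0.5 | 22.5 |
| Exact worst case of each pair, summed | $n(n-1)/20$ | 0.1 | 4.5 |
| Exact value $v$ | $\lfloor n^2/2\rfloor/20$ | 0.1 | 2.5 |

For EO, $v$ can be as large as $n^2/2$. The ratio $1-4/n$ of [7] then permits an error of $200$ at $n=100$ and $2000$ at $n=1000$. Theorem 3.2 guarantees errors below $17$ and $27$.

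## 7 Conclusion and Discussion

Worst-case disparity under group-wise shift is efficiently computable for one rate, and computable up to a logarithmic additive error for any fixed number of rates. Unless P = NP, the logarithm cannot be removed in general.

Several questions remain. For EO, our upper bound and our ETH lower bound differ by a factor $\log\log n$. Theorem 3.2 does not cover the disparities permitted in [1] that are not of negative type. We have also taken the source distribution as known, so sampling error must be accounted for separately.

## A Notation

| Symbol | Usage |
|---|---|
| $n$, $d$ | Numbers of groups and of compared rates |
| $\Psi$, $\Phi$ | Pairwise disparity and its Hilbert space embedding |
| $B_g$, $K_g$, $\psi_g$ | Budget, reachable set, and its support function |
| $v$, $U$ | Worst-case disparity and its certificate |
| $\beta_g$, $\beta_g^+$, $\beta_g^-$, $Q_g$ | Acceptance, true positive, false positive and qualification rates |
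| $F$ | Concave relaxation of the disparity, defined in (4) |

## B Extended Discussion of Related Work

**Dispersion.** The linearization by ranks behind Theorem 3.4 is the classical formula for Gini's mean difference. Fekete and Meijer [10] use it for rectilinear dispersion. For squared differences of one rate, computing $v$ amounts to maximizing a variance over intervals, and its exact computation is known to be NP-hard [11].

**Discrepancy.** Our rounding combines the block constraints used for the discrepancy of permutations [12] with movement in a direction of small quadratic cost, as in [13]. Related logarithmic lower bounds for permutations appear in [14, 15]. Our lower bounds use orthogonality across scales, in the manner of Roth [16]. The idea of amplifying the hardness of set splitting to match a discrepancy bound comes from [17].

## C Omitted Proofs

### C.1 The two-sided bound

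A *mixture* $\mu$ assigns to each group a finitely supported distribution on $K_g$. Let $a_g$ be the image under $\Phi$ of a draw for group $g$, independently across groups. Let $(a_g')$ be an independent copy, and put $m_\mu=\sum_g\mathbb Ea_g$. Define
$$F(\mu)=n\sum_g\mathbb E\|a_g\|^2-\|m_\mu\|^2=\frac12\sum_{g,h=1}^n\mathbb E\|a_g-a_h'\|^2.\tag{4}$$
If $\mu$ consists of point masses, $F(\mu)$ is the disparity of an admissible target. Expanding squares gives, for every $c\in\mathcal H$,
$$\mathcal L(\mu,c):=n\sum_g\mathbb E\|a_g-c\|^2=F(\mu)+\|m_\mu-nc\|^2.\tag{5}$$

**Lemma C.1.** $U=\sup_\mu F(\mu)$. *In particular, $v\le U$.*

*Proof.* Write $F^*=\sup F$. By definition $U=\inf_c\sup_\mu\mathcal L(\mu,c)$, so (5) gives $F^*\le U$.

For the converse, fix $0<\varepsilon<1$, choose $\mu$ with $F(\mu)\ge F^*-\varepsilon^2$, and put $c=m_\mu/n$. For any mixture $\nu$, apply (5) to $(1-\varepsilon)\mu+\varepsilon\nu$. Since $\mathcal L$ is affine in the mixture,
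$$F^*\ge(1-\varepsilon)F(\mu)+\varepsilon\mathcal L(\nu,c)-\varepsilon^2\|m_\nu-m_\mu\|^2.$$
Because $\Phi$ is bounded, $\mathcal L(\nu,c)\le F^*+O(\varepsilon)$ uniformly in $\nu$. Hence $U\le F^*+O(\varepsilon)$, and we let $\varepsilon\to0$. ∎

**Lemma C.2.** *Let $z_1,\dots,z_m$ lie in a box in $[0,1]^d$ whose side lengths sum to $W$. Partition the indices into classes, each of size at least two. There is a unit vector $y\in\mathbb R^m$ that sums to zero on each class and satisfies*
$$\Big\|\sum_iy_i\Phi(z_i)\Big\|^2\le W\min\Big(\frac12,\frac{4d}m\Big).$$

*Proof.* Fix an integer $b\ge2$. For each coordinate $j$, sort the indices by $z_{ij}$ and cut the list into $\lceil m/b\rceil$ consecutive blocks of size at most $b$. Let $V$ be the space of vectors that sum to zero on every class and every block.

There are at most $m/2$ classes. Their constraints force the total sum to vanish, which makes one block constraint per coordinate redundant. Thus
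$$\dim V\ge m/2-d(\lceil m/b\rceil-1).$$

Fix $j$ and $t$. By (1), the $j$th component of $\sum_iy_i\Phi(z_i)$ at $t$ is $\sum_{i:z_{ij}\ge t}y_i$. For $y\in V$, complete blocks contribute nothing. So this equals the sum of $y$ over a subset $E$ of one block $A$, with $E$ and $A$ independent of $y$. That sum equals $\langle y,\mathbf 1_E-\frac{|E|}{|A|}\mathbf 1_A\rangle$, and the second vector has squared norm $|E|(1-|E|/|A|)\le b/4$.

By Bessel's inequality, the squares of these sums over an orthonormal basis of $V$ total at most $b/4$. They vanish when $t$ lies outside the $j$th side of the box. Integrating over $t$ and summing over $j$, we find a basis vector with
$$\Big\|\sum_iy_i\Phi(z_i)\Big\|^2\le\frac{Wb}{4\dim V}.$$
The choice $b=m$ has $\dim V\ge m/2$, and the choice $b=4d$ has $\dim V\ge m/4$. Take the better of the two. ∎

**Proof of Theorem 3.2(a).** Draw each group's outcome independently from a mixture $\mu$. Removing the diagonal terms from (4) shows that the expected disparity is
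$$F(\mu)-\sum_g\mathbb E\|a_g-\mathbb Ea_g\|^2.$$
With $c=m_\mu/n$, the subtracted sum is at most $\sum_g\mathbb E\|a_g-c\|^2$, which equals $F(\mu)/n$ by (5). So $v\ge(1-1/n)F(\mu)$, and Lemma C.1 finishes the proof. ∎

**Proof of Theorem 3.2(b).** Represent a mixture by atoms $z_i$, each belonging to one group, and weights $x_i$ that sum to one in each group. Then
$$F(x)=n\sum_ix_i\|\Phi(z_i)\|^2-\Big\|\sum_ix_i\Phi(z_i)\Big\|^2 .$$
Define
$$P(x)=\sum_ix_i(1-x_i),\qquad\lambda(p)=W\min\Big(\frac12,\frac dp\Big),\qquad\Lambda(p)=\int_0^p\lambda .$$
Note that $P(x)\le n$ and that $\Lambda$ is concave and nondecreasing. We round $x$ to a $0/1$ vector without decreasing $\Gamma(x)=F(x)-\Lambda(P(x))$.

Suppose exactly $m>0$ weights lie in $(0,1)$. A group with one such weight has at least two, and $P(x)\le m/4$. Lemma C.2 therefore gives a unit vector $y$, supported on these weights and summing to zero in each group, with $\|\sum_iy_i\Phi(z_i)\|^2\le\lambda(P(x))$.

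The vector $x+\tau y$ is a mixture for $\tau$ in a compact interval containing $0$ in its interior. On that interval, concavity of $\Lambda$ gives
$$\Gamma(x+\tau y)\ge F(x+\tau y)-\Lambda(P(x))-\lambda(P(x))\big(P(x+\tau y)-P(x)\big).$$
The right side is a polynomial of degree at most two in $\tau$, equal to $\Gamma(x)$ at $\tau=0$. Its $\tau^2$ coefficient is $\lambda(P(x))-\|\sum_iy_i\Phi(z_i)\|^2\ge0$. So at one endpoint of the interval, $\Gamma$ is at least $\Gamma(x)$. Moving there reduces the number of fractional weights.

After finitely many moves we reach point masses. There $P=0$, and $\Gamma$ is the disparity of an admissible target. For the original $x$, therefore, $v\ge F(x)-\Lambda(n)$. Finally, $\Lambda(n)\le dW(1+\ln_+\frac n{2d})$. Take the supremum over mixtures and use Lemma C.1. ∎

### C.2 Encoding interval discrepancy as disparity

A *pair system* is a list of $k$ pairs of rational points $z_i^-,z_i^+\in[0,1]^d$, with $d\ge2$, such that
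$$z_{i1}^+-z_{i1}^-=z_{i2}^+-z_{i2}^-=\|z_i^+-z_i^-\|_\infty>0.$$
Put $f_i=\Phi(z_i^+)-\Phi(z_i^-)$. Each component of $f_i$ is plus or minus the indicator of an interval, and we will specify pairs through these components. Define
$$\operatorname{disc}=\min_{s\in\{\pm1\}^k}\Big\|\sum_is_if_i\Big\|^2.$$

**Lemma C.3.** *From a pair system one can compute, in polynomial time, reachable sets for $n=k+2dk^3$ groups and a rational number $C$ such that*
$$\big|v-(C-\operatorname{disc}/20)\big|\le1\qquad\text{and}\qquad U\ge C-1.\tag{6}$$
*If $d=2$, then (6) also holds for a finite instance of EO under covariate shift. If $d=3$, its first inequality holds, with $\frac32v$ in place of $v$, for a finite instance of six-class DP under either kind of shift. These instances have one binary feature and are computable in polynomial time.*

*Proof.* **Step 1: the reachable sets.** Replace each point $z$ by $z/5+(3,1,\dots,1)/5$, keeping the same notation. The minimum of $\|\sum_is_if_i\|^2$ becomes $\operatorname{disc}/5$, and $\ell_i:=\|z_i^+-z_i^-\|_\infty\le1/5$.

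Write $\Phi(z_i^{s_i})=\bar\Phi_i+s_if_i/2$. By (4), applied to $k$ groups,
$$\sum_{i<i'}\|z_i^{s_i}-z_{i'}^{s_{i'}}\|_1=C_0+\sum_i\theta_is_i-\frac14\Big\|\sum_is_if_i\Big\|^2.\tag{7}$$
Here the $\theta_i$ are computable rationals, and $C_0$ is the value of $F$ for the uniform mixture on each pair. The coefficient $\theta_i$ is the average over all $s$ of $s_i$ times the left side. Flipping $s_i$ changes that side by at most $kd\ell_i$, so $|\theta_i|\le kd\ell_i/2$.

We now cancel the linear terms. Let $M=2dk^3$, and give *active* group $i$ the two reachable points
$$\tilde z_i^\pm=z_i^\pm\pm(\theta_i/M)e_1 .$$
Each point has moved by at most $\ell_i/(4k^2)\le1/(20k^2)$. This changes the left side of (7), and the value of $F$ for the uniform mixture, by at most $1/20$.

Add $M$ *anchor* groups that cannot move, half at $(1,0,0,\dots,0)$ and half at $(1,0,1,\dots,1)$. The total distance from a point $z$ to the anchors is $M(d/2-z_1+z_2)$. At $z=\tilde z_i^{s_i}$ this is a constant minus $\theta_is_i$, because $z_1-z_2$ takes the same value at $z_i^+$ and $z_i^-$.

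Let $C$ be the sum of $C_0$, these $k$ constants, and the distances between anchors. The total disparity for the choice $s$ is within $1/20$ of $C-\frac14\|\sum_is_if_i\|^2$. By the second expression in (4), the uniform mixture has $F\ge C-1/20$. This proves (6).

Disparity is convex in each group's rates. Hence $v$ is unchanged if each pair is replaced by the segment joining it.

**Step 2: six-class DP.** For $d=3$, map $z$ to the probability vector
$$\tfrac13(z_1,\,1-z_1,\,z_2,\,1-z_2,\,z_3,\,1-z_3).$$
This multiplies distances by $2/3$. In every group let $Y$ be uniform on six labels, and let $X\in\{0,1\}$ be its parity. A covariate budget of $1$, or a label budget of $1/2$, lets $\Pr(X=1)$ range over $[0,1]$.

In active group $i$, let the policy predict according to the image of $\tilde z_i^-$ when $X=0$ and of $\tilde z_i^+$ when $X=1$. The reachable set is then the image of the segment. For an anchor, use the image of its point at both feature values.

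**Step 3: EO.** For $d=2$, read the coordinates as $(\beta^+,\beta^-)$. The anchors sit at $(1,0)$. Realize them with $\hat Y=Y=X$ uniform and budget zero.

Fix an active group and write $\tilde z_i^\pm=(a^\pm,b^\pm)$. By Step 1,
$$0<b^-<b^+<a^-<a^+<1 .$$
Consider
$$R(x)=\frac{(x-a^-)(x-b^+)}{(x-a^+)(x-b^-)} .$$
It tends to $+\infty$ as $x\uparrow b^-$ and as $x\downarrow a^+$. By the intermediate value theorem there are $t_0\in[0,b^-)$ and $t_1\in(a^+,1]$ with $R(t_0)=R(t_1)$, where we take $t_1=1$ if $R(1)\ge R(0)$ and $t_0=0$ otherwise. These two numbers are the roots of a rational quadratic, and one of them is $0$ or $1$. So both are rational and computable.

Put $O(x)=(x-t_0)/(t_1-x)$. The equation $R(t_0)=R(t_1)$ rearranges to
$$\frac{O(a^+)}{O(b^+)}=\frac{O(a^-)}{O(b^-)}=:\rho>1 .$$
Let the policy accept feature $x\in\{0,1\}$ with probability $t_x$. Set $\eta(1)=\rho/(1+\rho)$ and $\eta(0)=1/2$. When $\Pr(X=1)=p$, Bayes' rule gives
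$$O(\beta^-)=\frac p{1-p}\cdot\frac2{1+\rho},\qquad O(\beta^+)=\rho\,O(\beta^-).$$
Choose rational $p^-<p^+$ at which $\beta^-=b^\pm$, and hence $\beta^+=a^\pm$. Take the source value $p_0=(p^-+p^+)/2$ and the budget $(p^+-p_0)^2/(p_0(1-p_0))$. The admissible values of $p$ are exactly $[p^-,p^+]$. So the reachable set is an arc with endpoints $\tilde z_i^\pm$.

After $[t_0,t_1]$ is rescaled to $[0,1]$, this arc expresses $\beta^+$ in terms of $\beta^-$ by the concave function $x\mapsto\rho x/(1+(\rho-1)x)$. Thus any point of the arc can be moved onto the chord by lowering $\beta^+$ by some $\delta\ge0$. This adds $M\delta$ to its total distance from the anchors, and removes at most $(k-1)\delta$ from its total distance to the other active groups. Since $M\ge k$, the arcs give no larger value of $v$ than the chords.

The arcs contain the endpoints, so they give the same $v$ as in Step 1 and no smaller $U$. ∎

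We will use one elementary fact repeatedly. A *$q$-adic interval of depth $e$* has the form $[iq^{-e},(i+1)q^{-e})\subseteq[0,1]$, and it has $q$ children of depth $e+1$.

**Orthogonality.** *Suppose that, for each $q$-adic $J$, the function $\phi_J$ is supported on $J$, is constant on each child of $J$, and has integral zero. Then the $\phi_J$ are pairwise orthogonal.* Indeed, if $J'\subsetneq J$, then $\phi_J$ is constant on $J'$.

**Proof of Theorem 3.3.** (a) Let every $K_g$ be the set of standard basis vectors of $\mathbb R^d$, with $d\ge n$. Then $v=n(n-1)$. The uniform mixture gives $U\ge n^2(1-1/d)$. Let $d\to\infty$.

(b) Let $r=d/2$, and let $H$ be an $r\times r$ Hadamard matrix whose first row consists of ones. Take one pair for each $i\le r$ and each dyadic $J$ of depth less than $L$. Its component $2j-1$ is $H_{ji}$ times the indicator of the left half of $J$. Its component $2j$ is $H_{ji}$ times the indicator of the right half.

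Let $f=(f^1,\dots,f^d)$ be any signed sum, and let $s_J\in\{\pm1\}^r$ list the signs used at $J$. By orthogonality,
$$\|f\|^2\ge\frac12\sum_{j\le r}\|f^{2j-1}-f^{2j}\|^2=\frac12\sum_J|J|\,\|Hs_J\|^2=\frac{r^2L}2 .$$
Lemma C.3 gives $U-v\ge d^2L/160-2$. There are fewer than $d2^L$ pairs, so $\ln n=O(L)$ once $L\ge\log_2d$. Take $L$ large. ∎

### C.3 Computational limits

**Proof of Theorem 3.6(a).** Partition $[0,1]^d$ into closed cubes of side $\delta=1/\lceil n^2d/\varepsilon\rceil$. Each rate is linear in the density $\omega_g$, or is a ratio of linear functions with positive denominator. Membership of the rate vector in a cube is therefore a system of linear inequalities in $\omega_g$.

We decide whether $K_g$ meets a cube by minimizing the divergence subject to these inequalities. This is a linear or convex quadratic program, which can be solved exactly in polynomial time [20].

Let $K_g'$ consist of the centers of the cubes that $K_g$ meets, and define $U'$ and $v'$ from these sets. Every point of $K_g$ is within $\ell_1$-distance $d\delta/2$ of $K'_g$, and conversely. By (4) and Lemma C.1,
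$$|U-U'|,\ |v-v'|\le n^2d\delta/2\le\varepsilon/2 .$$
The number $U'$ is the maximum of a rational concave quadratic over a product of simplices, so it is computable by [20]. Output $U'+\varepsilon/2$. For $d=1$, output $v'+\varepsilon/2$, computed by Theorem 3.4. ∎

For hardness we use the following result of Spielman and Zhang [19, Lemma 3.2], which builds on Guruswami [18].

**Set splitting.** *An instance is a list of $m$ four-element sets, in which each element $x$ occurs $r_x\in\{1,2,3\}$ times. An assignment of signs to the elements splits a set if its four signs sum to zero. For some absolute $\gamma>0$, it is NP-hard to distinguish instances in which some assignment splits every set (YES) from those in which every assignment leaves at least $\gamma m$ sets unsplit (NO).*

**Lemma C.4.** *From a set splitting instance one can construct in polynomial time at most $16m$ items and two tracks with $14m$ cells in total, with the following properties.*

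1. *The cells of each track are partitioned into units of at most three consecutive cells.*
2. *Each item $i$ covers $r_i\in\{1,2,3\}$ consecutive cells of one unit in each track, with the same $r_i$ in both. Each unit meets at most four items.*
3. *Given signs on the items, let the load of a cell be the sum of the signs of the items covering it. In the YES case, some signing makes all loads zero. In the NO case, every signing leaves at least $\gamma m$ nonzero loads.*

*Proof.* For $\alpha\in\{1,2\}$, create a long item $(x,\alpha)$ for each element $x$, and a short item $(x,S,\alpha)$ for each incidence $x\in S$.

Track 1 has a unit of $r_x$ cells for each $(x,\alpha)$. The long item $(x,\alpha)$ covers all of them, and each short item $(x,S,\alpha)$ covers a different one. This uses $8m$ cells.

Track 2 has a one-cell unit for each $(S,\alpha)$, covered by the four items $(x,S,\alpha)$. It also has a unit of $r_x$ cells for each $x$, covered entirely by both $(x,1)$ and $(x,2)$. This uses $2m+4m$ cells. Properties 1 and 2 follow.

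If the assignment $(a_x)$ splits every set, give $(x,S,\alpha)$ the sign $(-1)^\alpha a_x$ and $(x,\alpha)$ the opposite sign. Every load is then zero.

Conversely, given any signing, let $a_x$ be minus the sign of $(x,1)$. Suppose the cell $(S,1)$ and the four track-1 cells of the items $(x,S,1)$ all have load zero. Then $(a_x)$ splits $S$. These five-cell collections are disjoint for different $S$, which proves property 3. ∎

**Proof of Theorem 3.6(c).** Let $q=14m$. For each $q$-adic $J$ of depth less than $L$, identify the children of $J$, in order, with the cells of track 1 followed by those of track 2. Create a pair $(i,J)$ for each item $i$. Its component $j\in\{1,2\}$ is the indicator of the children that $i$ covers on track $j$. This is a pair system with $d=2$ and $k\le16mq^L$.

In the YES case, using a zero-load signing at every $J$ gives $\operatorname{disc}=0$.

In the NO case, take any signed sum $f$. Write $f^1-f^2=\sum_J\phi_J$, where $\phi_J$ collects the pairs at $J$. Each item covers equally many cells in the two tracks, so $\phi_J$ has integral zero. On each child of $J$, it equals plus or minus the integer load of that cell. By orthogonality,
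$$\|f\|^2\ge\frac12\sum_J\|\phi_J\|^2\ge\frac12\sum_J\gamma m\frac{|J|}q=\frac{\gamma L}{28}.$$

By Lemma C.3, estimating $v$ within $E$ determines $\operatorname{disc}$ within $20(E+1)$. For constant $E$, a sufficiently large constant $L$ separates the two cases, and the reduction has polynomial size.

For the last claim, start from a 3-SAT formula on $N$ variables, so that $m=N^{O(1)}$, and take $L=\lceil\sqrt N\rceil$. The instance has size $2^{O(L\log L)}=2^{o(N)}$, and $\log n/\log\log n=O(L)$. A polynomial-time algorithm with error $o(\log n/\log\log n)$ would thus decide 3-SAT in time $2^{o(N)}$, contrary to ETH. ∎

**Proof of Theorem 3.6(b).** A third coordinate lets us use a tree of constant branching. Divide each of the three coordinate axes into $16m$ equal slots, and identify each slot affinely with $[0,1]$. In coordinate $j\in\{1,2\}$, assign a separate slot to each unit of track $j$. In coordinate 3, assign a separate slot to each item.

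Create a pair $(i,J)$ for each item $i$ and each 4-adic $J$ of depth less than $L$. Let $J_1,\dots,J_4$ be the children of $J$, and identify the cells of every unit, in order, with an initial part of $J_1,J_2,J_3$.

- For $j\in\{1,2\}$, component $j$ lies in the slot of the track-$j$ unit of $i$. It is the indicator of the children that $i$ covers there.
- Component 3 is the indicator of $J_4$ in the slot of $i$.

This is a pair system with $d=3$ and $k\le16m4^L$. For a signed sum $f$, let $f_u$ and $f_i$ now denote its restrictions to the slots of unit $u$ and item $i$, viewed as functions on $[0,1]$. Then
$$16m\,\|f\|^2=\sum_u\|f_u\|^2+\sum_i\|f_i\|^2 .$$

*YES case.* Let $(s_i)$ be a zero-load signing. Let $\epsilon_J=(-1)^e$, where $e$ counts the fourth children on the path from $[0,1)$ to $J$. Give $(i,J)$ the sign $\epsilon_Js_i$. Every $f_u$ vanishes, and $f_i=s_i\sum_J\epsilon_J\mathbf 1_{J_4}$. At any point, the nonzero terms of this last sum, in order of depth, are $1,-1,1,\dots$. So $|f_i|\le1$, and $\operatorname{disc}\le1$.

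*NO case.* Take any signing, and put $\phi_u=f_u-\sum_{i\text{ meets }u}r_if_i$. The pairs at $J$ contribute to $\phi_u$ a function that is supported on $J$, is constant on each child, and has integral zero. On the child identified with a cell, that function equals the cell's load. By orthogonality and Lemma C.4,
$$\sum_u\|\phi_u\|^2\ge\sum_J\gamma m\frac{|J|}4=\frac{\gamma mL}4 .$$
Each unit meets at most four items and $r_i\le3$. The Cauchy–Schwarz inequality therefore gives
$$\|\phi_u\|^2\le37\Big(\|f_u\|^2+\sum_{i\text{ meets }u}\|f_i\|^2\Big).$$
Each item meets two units, so $\sum_u\|\phi_u\|^2\le74\cdot16m\|f\|^2$. Hence $\operatorname{disc}\ge\gamma L/5000$.

Take $L=\lceil\log_2m\rceil$. The six-class instance of Lemma C.3 then has polynomial size, and $\ln n=O(L)$. An estimate of $v$ within $\kappa\ln n$ determines $\operatorname{disc}$ within $30\kappa\ln n+20$. For a small absolute $\kappa$, this separates the two cases for all sufficiently large $m$. Further classes can be added by never using them. ∎

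### C.4 Exact values

**Proof of Theorem 3.4.** For $x_1\le\dots\le x_n$ we have $\sum_{g<h}|x_g-x_h|=\sum_kw_kx_k$. By the rearrangement inequality, for arbitrary reals,
$$\sum_{g<h}|x_g-x_h|=\max_\sigma\sum_gw_{\sigma(g)}x_g .$$
Apply this in each coordinate, and exchange the maximum over permutations with the supremum over $\prod_gK_g$. For fixed permutations, the supremum separates over the groups and gives the stated formula. For $d=1$ we have $\psi_g(w)=\max(wl_g,wu_g)$, and the Hungarian algorithm solves the assignment problem in $O(n^3)$ operations. ∎

**Proof of Corollary 3.5.** If $z_g$ is the source rate, then $\psi_g(w)\le wz_g+|w|r_g$. Maximize the two resulting sums over $\sigma$ separately. The first maximum is $\Delta(\pi,\mathcal S)$. The second is the sum in (2), because the $k$th largest of $|w_1|,\dots,|w_n|$ is $n+1-2\lceil k/2\rceil$.

Under the equality conditions, the bound on $\psi_g$ is exact. All $z_g$ are then equal, so the first sum vanishes for every $\sigma$. ∎

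**Proof of Theorem 4.1.** The target probability of predicting $y$ is $\mathbb E[\omega_g\,\pi(y\mid X,g)]$. This gives $\psi_g$, $l_g$ and $u_g$.

As observed in [1], the acceptance rate changes by $\operatorname{Cov}(\omega_g,t_g)$. This is at most $r_g$ in absolute value, by Cauchy–Schwarz. If $\operatorname{Var}[t_g]>0$, the changes $\pm r_g$ are attained by
$$\omega_g=1\pm\sqrt{B_g/\operatorname{Var}[t_g]}\,(t_g-\mathbb Et_g),$$
which is nonnegative under the stated condition. If $\operatorname{Var}[t_g]=0$, then $r_g=0$. Apply Corollary 3.5. ∎

**Proof of Theorem 4.2.** The target true positive rate is $\mathbb E[\omega\eta_gt_g]/\mathbb E[\omega\eta_g]$. It is at most $a$ exactly when $\mathbb E[\omega\eta_g(t_g-a)]\le0$. Densities with $\mathbb E[\omega\eta_g]=0$ satisfy this inequality automatically. So $u_g\le a$ if and only if $\mathcal R_g(\eta_g(t_g-a))\le0$. The lower endpoint is symmetric. ∎

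**Proof of Theorem 4.3.** The ratio of the target confusion matrix to the source matrix is $\mathbb E[\omega\mid Y,\hat Y]$. By Jensen's inequality, its second moment is at most $1+B$. Let $Q'$ be the target qualification rate, and put $b_\pm=(\delta^\pm)^2/(\beta^\pm(1-\beta^\pm))$. The second moment equals
$$\frac{Q'^2}{Q}(1+b_+)+\frac{(1-Q')^2}{1-Q}(1+b_-).$$
Its minimum over $Q'$ is attained in $(0,1)$ and equals
$$\Big(\frac Q{1+b_+}+\frac{1-Q}{1+b_-}\Big)^{-1}.$$
This is at most $1+B$ exactly when (3) holds.

Conversely, given rates satisfying (3), take the minimizing $Q'$ and let $\omega$ be the ratio of the resulting confusion matrix to the source matrix. If $(Y,\hat Y)$ is a function of $X$, this is an admissible covariate shift. ∎

**Proof of Theorem 5.1.** The acceptance rate is $\beta_g^-+(\beta_g^+-\beta_g^-)q$, where the target qualification rate $q$ ranges over $[Q_g-B_g,Q_g+B_g]\cap[0,1]$. Apply Theorem 3.4 and Corollary 3.5. ∎

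**Proof of Proposition 5.2.** A covariate shift induces a covariate step, by Jensen's inequality as above. A label shift induces a label step by definition. Induction gives the first claim.

Now suppose $(Y,\hat Y)$ is a function of $X$. This property survives every reweighting. Each step is realized by reweighting with the ratio of the new confusion matrix to the old one. That ratio is a function of $X$ for a covariate step and of $Y$ for a label step, and it respects the budget of the step. ∎
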